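# On the Complexity of Overcoming Wide Gaps With Arbitrary Selection: Exact Step Lengths vs. Gaussian Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that search $\mathbb R^n$ by isotropic mutations, may mutate any point generated earlier, and observe function values only. They start on the unit sphere and must cross the plateau $1-\Delta\le|x|<1$ of the function Gap. For large $n$, we determine the optimal expected number of evaluations. If the length of each mutation can be prescribed, it is $\Theta\big(1+n^3\ln(1+\frac{\Delta^2}{n(1-\Delta)^2})\big)$ for every $\Delta\in(0,1)$. If the mutations are Gaussian with freely adapted variance, it is $\Theta(1+n^2\Delta^2/(1-\Delta)^4)$, provided that $1-\Delta\ge e^{-\sqrt n}$. Thus the choice between these two isotropic mutations can decide between a polynomial runtime and one that is exponential in $\sqrt n$.

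## 1 Introduction

An evolution strategy (ES) without recombination makes two decisions per step: which point to mutate, and how strongly. The (1+λ) ES always mutates the best point found so far. Jägersküpper (2005) analyzed it on Gap, the Euclidean norm with a plateau of bad fitness in a shell of width $\Delta\le1/3$. With isotropic mutations, however their lengths are distributed, it crosses the shell in polynomial expected time only if $\Delta=O(\log n/n)$.

The counterpart of Gap in $\{0,1\}^n$ is Jump, which is also hard for elitist hill-climbing (Droste, Jansen, and Wegener, 2002). There, much changes in the unary unbiased model of Lehre and Witt (2012), in which any earlier point may be mutated. Doerr, Doerr, and Kötzing (2015) judge a point on the plateau by the fitness of its offspring. For a symmetric version of Jump they obtain runtimes of $O(n^2)$ for long jumps and $O(n^{9/2})$ for extreme ones. Their lower bound is the general $\Omega(n\log n)$.

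We ask how wide a gap in $\mathbb R^n$ can be overcome once selection is arbitrary, and whether all isotropic mutations are then equally good. Let $a:=1-\Delta$ be the radius of the ball behind the gap. For algorithms that observe function values only, the optimal expected runtimes turn out to have the following orders.

| radius $a$ | prescribed lengths | Gaussian mutations |
|---|---|---|
| $1/2\le a<1$ | $1+n^2\Delta^2$ | $1+n^2\Delta^2$ |
| $n^{-1/2}\le a\le 1/2$ | $n^2/a^2$ | $n^2/a^4$ |
| $a\le n^{-1/2}$ | $n^3\ln(2/(na^2))$ | $n^2/a^4$, if $a\ge e^{-\sqrt n}$ |

At $a=e^{-\sqrt n}$, this is $n^{3.5}$ against $n^2e^{4\sqrt n}$.

Informally, the reason is as follows. A good mutation of a plateau point with small squared norm $r$ gains about $r/n$. To notice this gain, one can evaluate mutants at a distance of about 1. For a prescribed length, their squared norms fluctuate by $\sqrt{r/n}$. So the gain shows in the mean of $n/r$ samples, and in the *spread* of $n^2$ samples, however small $r$ is. The length of a Gaussian mutation fluctuates by $1/\sqrt n$. This masks the spread, and $n/r^2$ samples are needed. The main work is to prove that no population, and no chain of mutations through the plateau, does better.

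The general lower bounds known for isotropic sampling (Jägersküpper, 2007) are linear in $n$ per halving of the distance from the optimum, and they do not account for hidden fitness values. The separation also contrasts with the experiments of de Nobel et al. (2025), in which replacing the Gaussian by other distributions of finite variance made little difference.

Sections 2 and 3 provide the tools and the model. Section 4 reduces lower bounds to a sensitivity estimate, which is proved for arbitrary lengths in Section 5 and for Gaussian mutations in Section 6. Section 7 gives matching algorithms, and Section 8 concludes.

## 2 Preliminaries

Throughout, $n$ exceeds a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in asymptotic notation do not depend on $\Delta$.

Let $|x|^2=r>0$, and add to $x$ a uniformly directed vector of length $\ell$. The mutant has squared norm $s=r+\ell^2+2\ell\sqrt r\,U$. Here $U$ has density $(1-u^2)^{(n-3)/2}/\Psi$ on $[-1,1]$, with $1/\Psi=\Theta(\sqrt n)$ (cf. Jägersküpper, 2005). Hence $s$ has the density
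$$q_\ell(r,s)=\frac{(1-u^2)_+^{(n-3)/2}}{2\ell\sqrt r\,\Psi},\qquad u=\frac{s-r-\ell^2}{2\ell\sqrt r}.\tag{1}$$
It is continuously differentiable in $(r,s)$, and nondecreasing in $s$ for $s\le r$. Passing from $s=r+y$ to $s=r-y$ increases $u^2$ by $y/r$. Therefore
$$q_\ell(r,r-y)\le(1-y/r)^{(n-3)/2}\,q_\ell(r,r+y)\qquad(0<y<r).\tag{2}$$
Put $H:=(n-3)U/(1-U^2)$. Since $U^2$ is $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distributed,
$$\mathsf E[H^2]=\frac{(n-2)(n-3)}{n-5}\le2n,\qquad \mathsf E[H^2U^2]=\frac{3(n-3)}{n-5}\le4.\tag{3}$$

For a **Gaussian mutation** with variance $t$ per coordinate, let $k_t(r,s)$ be the density of $s$. It is a mixture of the $q_\ell$, so it also satisfies (2). Write $P_tg(r):=\int k_t(r,s)g(s)\,ds$. We use the radial heat equation and a standard identity for the noncentral $\chi^2$-distribution:
$$\partial_tP_tg=2r(P_tg)''+n(P_tg)',\qquad (P_tg)'=P_t^{[n+2]}g',\tag{4}$$
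where $[n+2]$ indicates the dimension. In particular, $P_tg(r)$ is smooth in $(t,r)\in[0,\infty)^2$ if $g$ is smooth with compact support.

We need one estimate for $k_t$. As $s$ is $t\chi_2^2$ plus an independent variable, $k_t\le1/(2t)$. Every point of squared norm $s$ has distance at least $b:=|\sqrt s-\sqrt r|$ from $x$. Comparing two normal densities therefore gives
$$k_t(r,s)\le(1+1/n)^{n/2}e^{-b^2/(2t(n+1))}k_{t(1+1/n)}(r,s)\le t^{-1}e^{-b^2/(4tn)}.$$
Now $t^{-1}e^{-b^2/(8tn)}\le 8n/b^2$ and $b^2\ge s/2-r$. With the probability density $\nu(s):=e^{-s/(16n)}/(16n)$ on $[0,\infty)$, we obtain
$$k_t(r,s)\le Cn^2\nu(s)/(\sqrt s-\sqrt r)^2\qquad(t\le1,\ r\le1).\tag{5}$$

## 3 Function Scenario and Algorithms

For $\Delta\in(0,1)$ and $a=1-\Delta$, let
$$\mathrm{Gap}^\Delta_n(x):=\begin{cases}2&\text{if }a\le|x|<1,\\ |x|&\text{otherwise,}\end{cases}\qquad B:=\{x:|x|<a\}.$$

An **isotropic algorithm** starts at a local optimum $x_0$, so $|x_0|=1$. In step $j$ it chooses a parent among $x_0,\dots,x_{j-1}$ and a length $\ell>0$. The mutant $x_j$ is the parent plus a uniformly directed vector of length $\ell$, and it is evaluated. The choices may be randomized. They may depend in any measurable way on earlier choices and function values, but the algorithm does not see coordinates. A **Gaussian algorithm** chooses a variance $t>0$ instead of $\ell$, and it does not see the realized length.

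This is the Euclidean form of the unary unbiased model; cf. Rowe and Vose (2011). It covers plus, comma, and Metropolis selection, all population sizes, the 1/5-rule, and σ-self-adaptation.

The runtime is the first $j$ with $x_j\in B$. Let $T_{\rm iso}$ and $T_{\rm Gauss}$ be the infima of the expected runtime over the two classes. Then $1\le T_{\rm iso}\le T_{\rm Gauss}$, because an isotropic algorithm can draw $\ell$ at random. Both quantities are nondecreasing in $\Delta$, because the values seen before $B$ is hit do not depend on $\Delta$.

We write $r_j:=|x_j|^2$. Almost surely, the function value of $x_j$ reveals $\max\{1,r_j\}$. In the lower bounds we fix the algorithm's own random choices.

## 4 Lower-Bound Argumentation

By (2), mutations drift outward. To move inward, an algorithm must give lucky mutants considerably more descendants than unlucky ones. We show that it is slow if it cannot tell them apart.

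Fix $0<R_1<R_2<1$. Consider a moment at which all points generated so far have squared norm at least $R_2$, and number the subsequent steps $1,2,\dots$. We allow two modifications of the run:

- It may be ended at a stopping time $\tau$, which may depend on the $r_j$ and on additional coin tosses.
- Each mutant may, independently with probability $\eta\ge0$, be replaced by another random point. A point is *genuine* if neither it nor an ancestor is such a replacement.

Fix a step $e$ and the complete history before it, in which the run has not ended. Condition on $x_e$ not being replaced and on $r_e=s$. For $j\ge e$, let $p_j(s)$ be the probability that $j\le\tau$ and $x_j$ is a descendant of $x_e$. A point counts as its own descendant, so $p_e=1$. Let $D_j:=p_e+\dots+p_j$ be the expected number of descendants up to step $j$.

We say that the **sensitivity** is at most $I$ if, for all $e$, $j$, and histories, $p_j$ is locally Lipschitz on $(0,R_2]$ and, almost everywhere,
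$$p_j'(s)^2\le I\,p_j(s)\,D_j(s).\tag{6}$$
Assume this. Put $\theta:=n/10$ and $K:=\theta^2/(IR_2^2)$, suppose that $K\ge2$, and let $\delta:=1-1/K$.

**1. Discounted descendants.** Let $w_e$ be the sum of $\delta^{j-e}$ over all descendants $x_j$ of $x_e$ with $j\le\tau$. Its conditional expectation is $W(s)=\sum_j\delta^{j-e}p_j(s)\in[1,K]$. We have $\sum_j\delta^{j-e}D_j=KW$. So (6) and the Cauchy–Schwarz inequality give $|W'|\le\sqrt{IK}\,W=\theta W/R_2$. Consequently,
$$W(s)\le(s'/s)^\theta\,W(s')\qquad(0<s<s'\le R_2).\tag{7}$$

**2. A single mutation.** Let the potential of a genuine point with squared norm $r$ be $\min\{1,(R_1/r)^\theta\}$, and let that of any other point be 0. Let $X_e$ be the potential of $x_e$ minus that of its parent, and put $\omega:=(R_1/R_2)^\theta$. We claim that
$$\mathsf E[w_eX_e\mid\text{history}]\le K\omega.\tag{8}$$
We have $X_e\le0$ if $x_e$ is not genuine or if the parent has squared norm $r<R_1$. So it suffices to show
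$$\int W(s)\,(s^{-\theta}-r^{-\theta})\,q(r,s)\,ds\le KR_2^{-\theta},$$
where $q$ is $q_\ell$ or $k_t$. Discard the range $s\ge2r$, where the integrand is nonpositive, and pair $s=r-y$ with $s=r+y$. Put $\xi:=1-y/r$. Then $\xi\le r/(r+y)$ and $(r+y)/(r-y)\le\xi^{-2}$.

Suppose $r+y\le R_2$. By (7), the mean value theorem, and (2), the integrand at $r-y$ is at most
$$\xi^{-2\theta}\cdot\xi^{-2(\theta+1)}\cdot\xi^{(n-3)/2}\le1$$
times the absolute value of the integrand at $r+y$. So the pair contributes at most 0.

Suppose $r+y>R_2$. Then the integrand at $r-y$ is at most
$$K(r\xi)^{-\theta}\xi^{(n-3)/2}q(r,r+y)\le K(\xi/r)^\theta q(r,r+y)\le KR_2^{-\theta}q(r,r+y).$$
Integrating over $y$ proves (8).

**3. Summation.** The potential $F_j$ of $x_j$ is at most $\omega$ plus the sum of the $X_e$ along its line of ancestors. Hence
$$\mathsf E\sum_{1\le j\le\tau}\delta^jF_j\le\omega\sum_{j\ge1}\delta^j+\mathsf E\sum_{1\le e\le\tau}\delta^ew_eX_e\le(K-1)(1+K)\,\omega\le K^2\omega.$$
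Since $\delta^{-N}\le e^{2N/K}$, Markov's inequality yields the following.

**Lemma 1** *Let the sensitivity be at most $I$, and let $K=n^2/(100IR_2^2)\ge2$. Then a genuine point of squared norm at most $R_1$ appears within $\min\{N,\tau\}$ steps with probability at most $K^2e^{2N/K}(R_1/R_2)^{n/10}$.*

## 5 Lower Bound for Arbitrary Lengths

Let $a^2\le R<1$, and put
$$d:=1-R,\qquad R_1:=R(1+d/4),\qquad R_2:=R(1+d/2).$$
No mutants are replaced in this section. After each step $j$, a coin ends the run with probability $\kappa(r_j)$. Here $\kappa=1$ below $R$, $\kappa=0$ above $R_1$, and $\kappa(s)=\cos^2\frac{\pi(s-R)}{2(R_1-R)}$ in between. Thus every parent has squared norm above $R$, and $\kappa'^2/(\kappa(1-\kappa))\le C/(Rd)^2$ on $(R,R_1)$.

To bound the sensitivity, we move all descendants of $x_e$ in a way that the algorithm cannot see. Let $v(r):=(1-r)_+$, and let $\Phi_\varepsilon$ be its flow on $\mathbb R$. That is, $\Phi_\varepsilon(r)=1-(1-r)e^{-\varepsilon}$ for $r<1$, and $\Phi_\varepsilon(r)=r$ otherwise.

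Fix $s_0<1$ and let $r_e=\Phi_\varepsilon(s_0)>0$. For those of the steps $e,\dots,j$ that are executed, record the coin tosses. For $i>e$, also record $y_i:=\Phi_{-\varepsilon}(r_i)$ if $x_i$ descends from $x_e$, and $r_i$ otherwise. The flow preserves the property $r<1$ and fixes every $r\ge1$. So the algorithm's choices, and the event defining $p_j$, are functions of the record that do not depend on $\varepsilon$.

The density of the record is a product of conditional densities. Two kinds of factors depend on $\varepsilon$. One kind consists of the coin probabilities of the descendants. The other consists of the terms
$$q_\ell(\Phi_\varepsilon(y),\Phi_\varepsilon(y_i))\,\Phi_\varepsilon'(y_i),$$
where $y$ is the recorded value of the parent of $x_i$ (with $y=s_0$ for $x_e$). The product vanishes unless all parents have squared norm above $R$, and it is continuously differentiable in $\varepsilon$.

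Call the logarithmic $\varepsilon$-derivative of a factor its *score*. Each score has conditional mean zero, by differentiation under the integral sign. A coin's score has second moment at most $C/R^2$, because $v\le d$ on $[R,R_1]$. By (1), the score of a mutation from $r>R$ to $s$ is
$$(HU-1)\frac{v(r)}{2r}-\mathbf 1_{\{s<1\}}-H\,\frac{v(s)-v(r)}{2\ell\sqrt r}.$$
If $s\le r$, then $|v(s)-v(r)|\le r-s\le2\ell\sqrt r|U|$. If $s>r$, then
$$|v(s)-v(r)|\le\min\{d,\ \ell^2+2\ell\sqrt r|U|\}\le\ell\sqrt d+2\ell\sqrt r|U|.$$
By (3), the second moment of this score is at most $C(1/R^2+nd/R)$, *whatever $\ell$ is*.

The scores are martingale differences, as in the sequential information inequality of Wolfowitz (1947). Their sum $S$ therefore satisfies $\mathsf E[S^2]\le C(1+nRd)R^{-2}D_j$. This is bounded uniformly in $\varepsilon$. By Fubini's theorem, $p_j(\Phi_\varepsilon(s_0))$ is absolutely continuous in $\varepsilon$, and its derivative is the expectation of $S$ restricted to the event defining $p_j$. The square of this derivative is at most $p_j\,\mathsf E[S^2]$. Since $v\ge d/2$ on $(0,R_2]$, (6) holds with
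$$I=C(1+nRd)/(Rd)^2,\qquad\text{so that}\qquad K=\Theta\big((nd)^2/(1+nRd)\big).$$

Let $nd$ exceed a large constant; then $K\ge2$. We have $\ln(R_2/R_1)\ge d/6$ and $r_\tau\le R_1$. Lemma 1 with $N=Knd/240$ gives $\mathsf P\{\tau\le N\}\le K^2e^{-nd/120}\le1/2$. The run ends at the latest when a squared norm below $R$ appears. This proves:

**Lemma 2** *Let $a^2\le R<1$ and $d=1-R$, with $nd$ above a suitable constant. If all points so far have squared norm at least $R(1+d/2)$, then reaching a squared norm below $R$ takes $\Omega((nd)^3/(1+nRd))$ further steps in expectation.*

For $a\ge1/2$, take $R=a^2$. This gives $\Omega(n^2\Delta^2)$ if $n\Delta$ is large. Otherwise, the bound $T_{\rm iso}\ge1$ suffices.

For $a<1/2$, use $R=4^{-i}$ for $i=1,\dots,m:=\lfloor\log_4a^{-2}\rfloor$. We may assume that $B$ is hit almost surely. The first point with squared norm below $4R$ has a parent with $r\ge4R$. Since $q_\ell(r,\cdot)$ is nondecreasing on $(0,r]$, this point has squared norm at least $2R$ with probability at least $1/2$. In that case Lemma 2 applies. The resulting time intervals are disjoint, so with $z_i:=4^i/n$,
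$$T_{\rm iso}\ge cn^3\sum_{i=1}^m\frac{z_i}{1+z_i}.$$
We have $\ln(1+z_{i+1})-\ln(1+z_i)\le3z_i/(1+z_i)$ and $\ln(1+z_1)\le2z_1/(1+z_1)$. Hence the sum is at least $\frac15\ln(1+z_{m+1})\ge\frac15\ln(1+1/(na^2))$. The two cases together give our first theorem.

**Theorem 1** *For every $\Delta\in(0,1)$, every isotropic algorithm has expected runtime $\Omega\big(1+n^3\ln(1+\Delta^2/(na^2))\big)$ on $\mathrm{Gap}^\Delta_n$.*

## 6 Lower Bound for Gaussian Mutations

We now need sensitivity $O(n)$. Section 5 cannot provide it: the record used there shows the size of every hidden step, which alone costs $1/R^2$ per mutation. So we integrate the hidden points out and bound the curvature of the resulting log-likelihood.

Put $L:=\sqrt n$ and $\eta:=e^{-6L}$. Let $e^{-L}\le a\le1/2$, $R_1:=a^2$, and $R_2:=2a^2$. We change the run in three ways and end it after $N\le e^{5L}$ steps.

1. Points of $B$ also get the value 2. This does not affect the time at which $B$ is hit.
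2. A mutation with $t>1$ of a point in the open unit ball is split into two mutations, with variances $1$ and $t-1$. The intermediate point lies in the ball with probability at most $2^{-n}$. In that case the second mutation also gets variance 1.
3. With probability $\eta$, each mutant is replaced by a point whose squared norm has density $\nu$.

These changes at most double the number of steps, and they reduce the probability of success by at most $N2^{-n}+N\eta$, even if only genuine points count. Points in the open unit ball are now mutated with $t\le1$ only. The replacements serve to bound likelihoods from below.

**A curvature bound for one mutation.** Let $\beta:=10^6/L$ and
$$J(r):=9n\Big(\frac2{r+\eta}\Big)^\beta(1-r^2)^{-4}\qquad(0\le r<1).$$
The middle factor lies between 1 and an absolute constant.

Let $1\le m\le e^{5L}$, and let $g\ge0$ be smooth on $[0,\infty)$, compactly supported, and not identically zero. On $[0,1)$, assume that either $g\equiv0$, or $g>0$ and $(\ln g)''\ge-(m-1)J$. We claim that $G_t:=(1-\eta)P_tg+\eta\int g\nu$ satisfies
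$$(\ln G_t)''\ge-mJ\quad\text{on }[0,1)\qquad(0\le t\le1).\tag{9}$$

The proof uses the maximum principle, in the manner of Li and Yau (1986) and Hamilton (1993). Put $\varphi:=\ln G_t$ and $Y:=-\varphi''$. By (4), $\partial_t\varphi=2r(\varphi''+\varphi'^2)+n\varphi'$. Differentiating twice gives
$$\partial_tY=2rY''+(n+4+4r\varphi')Y'+8\varphi'Y-4rY^2.\tag{10}$$
At $t=0$ we have $Y\le(m-1)J$, because sums of log-convex functions are log-convex. Moreover, $Y$ is bounded on $[0,1]^2$, whereas $J(r)\to\infty$ as $r\to1$. So if (9) fails, there is a first time $t>0$ at which $Y=mJ$ at some $r\in[0,1)$. From now on $Y$ denotes this value, and $z:=1-r^2$.

We first bound the slope $\varphi'(r)$ from above. Let $h:=\sqrt{L/(zY)}$ and $h_0:=1/\sqrt Y$. Since $Y\ge9n/z^4$, we have $2h_0\le h\le z/8$. Hence $[r,r+2h]\subset[0,1)$, and $mJ\le16Y$ on this interval. Split the integral $P_tg(r+h)$ into two parts.

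- If $|s-r-h|\ge h_0$, then $|\sqrt s-\sqrt{r+h}|\ge h_0/3$. By (5), these $s$ contribute at most $Cn^2Y\int g\nu$.
- For the other $s$, the assumption on $g$ gives $g(s)\le e^8(g(s-y)+g(s+y))/2$ for $0\le y\le h_0$. Averaging over $y$ yields $g(s)\le Cn\sqrt Y\int g\nu$.

As $G_t(r)\ge\eta\int g\nu$ and $Y\le Cne^{5L}z^{-4}$, it follows that
$$\varphi(r+h)-\varphi(r)\le\ln(Cn^2Y/\eta)\le12L+4\ln(1/z)\le16L/z=16Yh^2.$$
By Taylor's formula, the left side is at least $h\varphi'(r)-8Yh^2$. Thus
$$\varphi'(r)\le24\sqrt{LY/z}.\tag{11}$$

At the point of contact, $\partial_tY\ge0$. If $r>0$, then $Y'=mJ'$ and $Y''\le mJ''$. If $r=0$, then $Y'\le mJ'$. In both cases (10) gives
$$0\le\frac{2rJ''+(n+4)J'}{J}+\Big(8+\frac{4rJ'}J\Big)\varphi'-4rY.$$
We have $J'/J=-\beta/(r+\eta)+8r/z$ and $J''/J\le2\beta/(r+\eta)^2+88/z^2$. So the first term is at most $-n\beta/(r+\eta)+9nr/z^2$, where $9nr/z^2\le rY$. The coefficient of $\varphi'$ lies in $[0,40/z]$. With (11) we arrive at
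$$\frac{10^6L}{r+\eta}+3rY\le960\sqrt{LY}\,z^{-3/2}.$$
For $r\ge1/2$ this is false, since $3rY\ge4\sqrt{nY}\,z^{-2}$ and $n/L$ is large. For $r<1/2$, the right side is at most $1500\sqrt{LY}$. By the AM–GM inequality, the left side is at least $2\sqrt{3\cdot10^6LY}-3\eta Y$, and $\eta Y\le Cne^{-L}=o(1)$. So it is false again, which proves (9).

**From curvature to sensitivity.** Fix $e\le j\le N$ and the history before step $e$, and let $r_e=s<1$. This time, record only the values $\max\{1,r_i\}$ for $e<i\le j$. The record determines the family tree and the variances used.

For a proper descendant $x$ of $x_e$, let $G_x(r)$ be the likelihood of the recorded values of all descendants of $x$ (including $x$), given that the parent of $x$ has squared norm $r$. Then $G_x=(1-\eta)P_tg+\eta\int g\nu$, which is smooth and positive on $[0,\infty)$. Here $g$ is as follows.

- If $x$ lies in the open unit ball, then $g=\mathbf 1_{[0,1)}\prod_yG_y$, the product being over the children $y$ of $x$.
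- Otherwise, $g$ is a positive multiple of the point mass at $|x|^2$, and $|x|^2>1$ almost surely.

Both kinds of $g$ can be approximated by smooth, compactly supported functions without changing them on $[0,1)$. Being a convexity statement, (9) passes to the pointwise limit. By induction from the leaves, $(\ln G_x)''\ge-mJ$ whenever the parent of $x$ lies in the ball and $x$ has $m$ descendants.

The density $f_s$ of the record is the product of $G_x(s)$ over the children $x$ of $x_e$, times a factor that does not depend on $s$. Let $m$ now be the number of descendants of $x_e$ in the record. Since $J\le Cn$ on $[0,3/4]$, we get for $s\le1/2$ and small $h$
$$\sqrt{f_{s+h}f_{s-h}}\ge f_s\,e^{-Cnmh^2}\ge f_s\,(1-Cnmh^2).$$
Integrating over all records gives
$$\Big(\sqrt{p_j(s+h)}-\sqrt{p_j(s-h)}\Big)^2\le\int\big(\sqrt{f_{s+h}}-\sqrt{f_{s-h}}\big)^2\le Cnh^2D_j(s).$$
Hence $\sqrt{p_j}$ is Lipschitz, and (6) holds with $I=Cn$.

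Thus $K=\Theta(n/a^4)$. Choose $N:=\lfloor Kn/100\rfloor$, which is indeed at most $e^{5L}$. Lemma 1 bounds the probability that a genuine point hits $B$ by $K^2e^{n/50}2^{-n/10}=e^{-\Omega(n)}$. The case $a>1/2$ is covered by Theorem 1, and so we have shown:

**Theorem 2** *If $a\ge e^{-\sqrt n}$, then every Gaussian algorithm has expected runtime $\Omega(1+n^2\Delta^2/a^4)$ on $\mathrm{Gap}^\Delta_n$. If also $a\le1/2$, then $cn^2/a^4$ steps suffice with probability only $e^{-\Omega(\sqrt n)}$.*

## 7 Matching Upper Bounds

Like Doerr, Doerr, and Kötzing (2015), we judge points by their offspring. Errors are repaired by backtracking, as in the noisy binary search of Feige et al. (1994).

Let $\rho_i:=e^{-i/n}$ and $\operatorname{lev}(x):=\lfloor-n\ln|x|\rfloor$. *Test $i$* is to accept $x$ if $|x|\le\rho_{i+1}$ and to reject it if $|x|>\rho_i$. It may err with a small constant probability $\alpha$. Put $\mu_i:=1$ for $i\le0$. For $i\ge1$ put
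$$\mu_i:=\frac{n^2(1-\rho_i^2)}{1+n\rho_i^2}\quad\text{(prescribed lengths)},\qquad \mu_i:=\frac{n(1-\rho_i^2)}{\rho_i^4}\quad\text{(Gaussian)}.$$
In both cases $1\le\mu_i\le\mu_{i+1}\le3\mu_i$. We show that Test $i$ needs $O(\mu_i)$ evaluations. If $i\le0$ or $|x|\ge1$, the function value of $x$ decides. So let $i\ge1$ and $|x|<1$.

**Prescribed lengths.** Let $\ell>0$ solve $\ell^2+2\ell\rho_i/\sqrt n=1-\rho_i^2$. A mutant of a point of norm $\rho$ lies in the open unit ball iff
$$U<\zeta(\rho):=(1-\ell^2-\rho^2)/(2\ell\rho).$$
The function $\zeta$ is decreasing, $\zeta(\rho_i)=1/\sqrt n$, and $-\rho\zeta'=\zeta+\rho/\ell$. Hence
$$\zeta(\rho_{i+1})-\zeta(\rho_i)\ge\frac1n\Big(\frac1{\sqrt n}+\frac{\rho_{i+1}}{\sqrt{1-\rho_i^2}}\Big)\ge\frac1{\sqrt{2n\mu_i}}.$$
The density of $U$ is at least $c\sqrt n$ on $[0,2/\sqrt n]$. So the probabilities of landing in the ball differ by at least $c/\sqrt{\mu_i}$ between the two cases. By Chebyshev's inequality, $O(\mu_i)$ mutants suffice.

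**Gaussian mutations.** Let $b:=1-\rho_{i+1}^2\ge1/n$ and $t:=2b/n$. A mutant's squared norm $s$ has mean $|x|^2+2b$ and variance $4t|x|^2+2nt^2\le16b/n\le16b^2$. By (4), $\mathsf E[\max\{1,s\}]$ is increasing in $|x|^2$, with derivative at least $\mathsf P\{s>1\}$. For $|x|\ge\rho_{i+1}$, this probability is at least $1/17$ by Cantelli's inequality. So the means in the two cases differ by at least $c\rho_i^2/n$, while $\max\{1,s\}$ has variance at most $16b/n$. Again $O(\mu_i)$ mutants suffice.

**The algorithm.** It keeps a point $x$ and a counter $k$, initially $x_0$ and $0$. With a constant $\lambda$, it repeats the following round.

1. Apply Test $k-1$ to $x$. If it rejects, decrease $k$ by 1 and end the round.
2. Otherwise create $\lambda$ mutants of $x$, with length $\rho_k/\sqrt n$ or with variance $\rho_k^2/n^2$, respectively. Apply Test $k+1$ to each. If some mutant is accepted, replace $x$ by the first such mutant and increase $k$ by 1.

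A round costs $O(\mu_k)$ evaluations. We need two facts about a mutant $y=x+m$ in step 2.

First, if $\operatorname{lev}(x)\ge k-1$, then $\operatorname{lev}(y)\ge k+2$ with probability at least a constant $c_0>0$. To see this, rescale so that $\rho_k=1$. With constant probability, $|m|^2\le2/n$ and the component of $m$ along $x$ is at most $-5/n$. Then $|y|^2\le|x|^2-10|x|/n+2/n$. This convex function of $|x|$ is at most $e^{-4/n}$ at both ends of $[0,e^{1/n}]$.

Second, the loss $Z:=(\min\{k,\operatorname{lev}(x)\}-\operatorname{lev}(y))_+$ has expectation at most $5/2$. Indeed, with $\rho:=\max\{|x|,\rho_k\}$,
$$Z\le1+\frac{n}{2\rho^2}\big(|m|^2+2|\langle x,m\rangle|\big),$$
and both $\mathsf E|m|^2$ and $\mathsf E|\langle x,m\rangle|$ are at most $\rho^2/n$.

Define $M$ on $\mathbb Z$ by $M(0)=0$ and $M(i)-M(i-1)=\mu_i$. Let $k^*:=\lfloor n\ln(1/a)\rfloor+2$ and
$$V:=2M(\min\{k,\operatorname{lev}(x),k^*\})-M(k).$$
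Initially $V=0$, and always $V\le\min\{M(k),M(k^*)\}$. As long as $x\notin B$, we have $\operatorname{lev}(x)\le k^*-2$.

Call a round *irregular* if a test errs, or if step 2 is executed with $\operatorname{lev}(x)\ge k-1$ but no mutant reaches level $k+2$. This has probability at most $\gamma:=(\lambda+1)\alpha+(1-c_0)^\lambda$. In a regular round, either $k$ is decreased while $\operatorname{lev}(x)\le k-1$, or $k+1\le k^*$ and a mutant of level at least $k+1$ is accepted. Either way, $V$ grows by at least $\mu_k$.

In any round, $V$ drops by at most $3\mu_k$, plus $2\mu_kZ$ for the accepted mutant. A mutant with $Z>0$ is accepted with probability at most $\alpha$. So the expected increase of $V$ is at least $(1-4\gamma-5\lambda\alpha)\mu_k$. This is at least $\mu_k/2$ if we choose first $\lambda$ large and then $\alpha$ small. Summing over the rounds, the expected total cost is $O(M(k^*))$.

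For $a\ge1/2$, both $k^*$ and $\mu_{k^*}$ are $O(1+n\Delta)$. For $a<1/2$, a geometric series gives $M(k^*)=O(n^2/a^4)$ in the Gaussian case. With prescribed lengths,
$$M(k^*)\le\int_0^{k^*+1}\frac{n^2\,di}{1+ne^{-2i/n}}\le\frac{n^3}2\ln\Big(1+\frac{e^{6/n}}{na^2}\Big).$$
Together with Theorems 1 and 2, this proves the main result.

**Theorem 3** *For large $n$, uniformly in $\Delta\in(0,1)$,*
$$T_{\rm iso}=\Theta\Big(1+n^3\ln\Big(1+\frac{\Delta^2}{n(1-\Delta)^2}\Big)\Big).$$
*If $1-\Delta\ge e^{-\sqrt n}$, then*
$$T_{\rm Gauss}=\Theta\Big(1+\frac{n^2\Delta^2}{(1-\Delta)^4}\Big).$$
*Both orders are attained by algorithms that store $O(1)$ search points and do not know $\Delta$.*

## 8 Discussion and Conclusion

Since $T_{\rm Gauss}$ is nondecreasing in $\Delta$, Theorem 3 tells exactly when a polynomial expected runtime is possible. With Gaussian mutations, the condition is $1/(1-\Delta)=\mathrm{poly}(n)$. With prescribed lengths, it is $\ln(1/(1-\Delta))=\mathrm{poly}(n)$. The much stricter threshold $\Delta=O(\log n/n)$ for the (1+λ) ES is therefore due to its selection. For $\Delta\le1/3$, the range considered by Jägersküpper (2005), both kinds of mutation need $\Theta(1+n^2\Delta^2)$ evaluations. They separate as soon as $\Delta\to1$.

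For $1-\Delta<e^{-\sqrt n}$ we have not determined the order of $T_{\rm Gauss}$. The upper bound still holds there, but our lower bound is only $\Omega(n^2e^{4\sqrt n})$. The constants in Section 6 are also far too large to say anything about practical dimensions.

Finally, the lower bounds rely on the algorithm seeing function values only. Recombination, cumulative step-size adaptation, and covariance matrix adaptation use the sampled vectors themselves and are not covered.
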